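# How Far Efficient Lipschitz Extensions Reach in Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasiviswanathan, Nissim, Raskhodnikova and Smith obtain node-private algorithms by extending a statistic from graphs of maximum degree $D$ to all graphs while preserving its sensitivity bound. Their efficient constructions handle increasing concave functions of the degrees and counts of a single pattern. We study how far this method can be taken.

We give polynomial-time extensions with no increase in sensitivity for every linear query in the degree distribution and, when $D$ is fixed, for every statistic of fixed locality radius. For linear combinations of counts of connected patterns of fixed size, with arbitrary signs and arbitrary $D$, we lose only a factor $1+\eta$, for any fixed $\eta>0$. Unless $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$, this last loss cannot be removed. Under that assumption, there is a fixed list of patterns, with weights polynomial in $D$, for which no polynomial-time extension comes within a factor $1+D^{-C}$ of the optimal sensitivity, for a constant $C$.

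## 1 Introduction

One person in a social network can take part in a large share of its edges or triangles. Node differential privacy must hide all of that person's relationships, so noise calibrated to the worst case often overwhelms the statistic being released. Much less noise suffices if all degrees are at most $D$, but privacy should not depend on such a promise.

Kasiviswanathan *et al.* [1] and Blocki *et al.* [2] remove the promise with a *Lipschitz extension*: a function that agrees with the statistic on graphs of degree at most $D$ and has low sensitivity everywhere. The factor by which the sensitivity grows is the *stretch*. An extension of stretch 1, which we call *exact*, removes the promise at no cost in noise.

McShane's formula [3] gives exact extensions, but it optimizes over exponentially many graphs. Efficient constructions were given in [1] for subgraph counts and for sums $\sum_v h(\deg v)$ with $h$ increasing and concave. Raskhodnikova and Smith [4] asked, more generally, when Lipschitz extensions can be computed efficiently.

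One difficulty is cancellation. Take $D$ times the number of triangles minus three times the number of 4-cliques. Its sensitivity on graphs of degree at most $D$ is at most $D^3/4$ (Lemma 6.1), yet extending the two terms separately gives a bound of about $D^3$.

In this paper we construct extensions that preserve cancellation. First, we show that neither concavity nor monotonicity is needed: one linear program extends $\sum_v h(\deg v)$ exactly for every $h$ and $D$ (Theorem 3.1).

Our second technique is more general. Suppose the effect of inserting a node has unbiased estimators that make few neighbor queries and never violate the sensitivity bound. We turn these estimators into an efficient extension (Theorem 4.1). For fixed $D$, this yields an exact extension of every local statistic, such as the sum of the local clustering coefficients (Corollary 4.1). For arbitrary $D$, it yields stretch $1+\eta$ for signed counts of connected patterns, in polynomial time for fixed $\eta$ and pattern size (Theorem 5.1).

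Finally, we construct an example showing that $\eta$ cannot be set to zero. For any two disjoint NP languages, there is a signed subgraph count, with weights polynomial in $D$, such that *every* exact extension separates the languages (Theorem 6.1). In particular, an exact polynomial-time version of the linear program of [1] for all signed counts would factor integers. Unless $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$, the stretch therefore has a polynomial-time approximation scheme but, for large enough patterns, no fully polynomial one.

Our programs in Sections 4 and 5 have large exponents, and so are not meant for practice. The lower bound concerns extensions, not arbitrary private algorithms.

### 1.1 Related Work

Chen and Zhou [5] gave efficient extensions for counts with nonnegative weights. Raskhodnikova and Smith [4] and Day *et al.* [6] treated the degree list and degree histogram, and Kalemaj *et al.* [7] treated connected components. Aden-Ali *et al.* [8] recently gave a fast exact extension for sums of edge weights in $[0,1]$, together with a general randomized projection. Appendix A compares these results with ours.

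The closest technique to ours is that of Chen *et al.* [9], who build Lipschitz extensions into sum-of-squares programs for graphon estimation. Our certificates are variants of those of Sherali and Adams [10] and Handelman [11]. Our query model adapts that of Goldreich and Ron [12].

On the negative side, the hardness result of [2] concerns projections, and the lower bounds of Linder *et al.* [13] concern black-box functions. We know of no earlier result excluding all efficient exact extensions of a statistic made of subgraph counts. The idea of encoding computation in inequalities between subgraph counts appears in undecidability proofs, such as that of Hatami and Norine [14]. Inseparable NP pairs were studied as a cryptographic assumption by Grollmann and Selman [15].

**Organization.** Section 2 gives definitions. Section 3 treats degree queries. Section 4 develops the general construction, and Section 5 applies it to signed counts. Section 6 proves the lower bound.

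## 2 Preliminaries

**Notation.** Graphs $G=(V,E)$ are finite and simple, and $n=|V|$. We write $N(v)$ for the set of neighbors of $v$, $N[v]$ for $N(v)\cup\{v\}$, and $G[U]$ for an induced subgraph. A graph is *$D$-bounded* if its degrees are at most $D$, where $D\ge2$. In such a graph, a node lies in at most $(j-1)!\,D^{j-1}$ connected sets of size $j$.

### 2.1 Sensitivity and Extensions

As in [1], two graphs are *node neighbors* if they differ by inserting, deleting or rewiring one node. An algorithm is *$\epsilon$-node-private* if the probability of any output event changes by a factor of at most $e^\epsilon$ between neighbors. The sensitivity $\Delta g$ is the supremum of $|g(G)-g(G')|$ over neighbors. The quantity $\Delta_Df$ is defined in the same way over $D$-bounded neighbors of any size.

**Definition 2.1 (Extension).** A function $g$ on all graphs is an *extension of $f$ with stretch $s$* if $g=f$ on $D$-bounded graphs and $\Delta g\le s\Delta_Df$. It is *exact* if $s=1$.

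Adding Laplace noise of scale at least $\Delta g/\epsilon$ to $g(G)$ is $\epsilon$-node-private [16]. An exact extension thus gives an algorithm that is private on all graphs and outputs $f(G)+\mathrm{Lap}(\Delta_Df/\epsilon)$ on $D$-bounded ones.

A *statistic* is a rational-valued graph invariant that is additive over disjoint unions. Its *increment* at $v$ is $\partial_vf(G)=f(G)-f(G-v)$. Let $a_D$ and $b_D$ be its smallest and largest increments on $D$-bounded graphs.

**Lemma 2.1.** *We have $\Delta_Df=\max\{b_D-a_D,\,b_D,\,-a_D\}$. If all increments of a function $g$ lie in $[a_D-\xi,b_D+\xi]$, where $\xi\ge0$, then $\Delta g\le\Delta_Df+2\xi$.*

*Proof.* A rewiring is a deletion followed by an insertion, which gives both upper bounds. Let $(G,v)$ and $(G',v')$ attain $b_D$ and $a_D$. Deleting $v$ or $v'$ shows that $\Delta_Df\ge\max\{b_D,-a_D\}$. The graphs $G\sqcup(G'-v')$ and $(G-v)\sqcup G'$ differ by one rewiring, and their values differ by $b_D-a_D$. ∎

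### 2.2 Classes of Statistics

A *degree query* has the form $F_h(G)=\sum_vh(\deg v)$.

A statistic is *$\rho$-local* if $\partial_vf(G)$ is determined by the rooted subgraph induced on the nodes within distance $\rho$ of $v$. For example, the sum of local clustering coefficients is 2-local.

A *signed $k$-count* has the form
$$f(G)=\sum_{\emptyset\ne T\subseteq V}c(G[T]),$$
where the weight $c(H)$ depends only on the isomorphism type of $H$ and vanishes unless $H$ is connected and has at most $k$ nodes. By inclusion–exclusion, these are exactly the linear combinations of the counts $f_H$ of not necessarily induced copies of such patterns.

## 3 Arbitrary Linear Queries in the Degree Distribution

Let $h^+$ and $h^-$ be the largest and smallest values of $h(i+1)-h(i)$ for $0\le i<D$. For $F_h$,
$$a_D=\min_{0\le j\le D}\big(h(j)+jh^-\big),\qquad b_D=\max_{0\le j\le D}\big(h(j)+jh^+\big),\tag{1}$$
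and both are attained at the roots of trees of depth at most two.

**Definition 3.1 (Star family).** A *star family* on $G$ assigns to each node $u$ a distribution $\mu_u$ on sets $U\subseteq N[u]$, subject to two conditions:

1. If $u\in U$, then $|U|\le D+1$.
2. For each edge $uw$, the set $U\cap\{u,w\}$ has the same distribution under $\mu_u$ and $\mu_w$.

Put $c_u(U)=h(|U|-1)$ if $u\in U$, and $c_u(U)=b_D$ otherwise. The *cost* of the family is $\sum_u\mathbb E_{\mu_u}c_u$. Let $g_h(G)$ be the minimum cost.

Here and below, $x_v$ is the indicator of $v\in U$.

**Lemma 3.1.** *All increments of $g_h$ lie in $[a_D,b_D]$.*

*Proof.* Given a family on $G-v$, keep its distributions. Let $\mu_v$ omit $v$ and include each neighbor $w$ independently with probability $\mathbb E_{\mu_w}x_w$. This is a family on $G$, and its cost is larger by $b_D$.

Given a family on $G$, discard $\mu_v$ and remove $v$ from all sets. The result is a family on $G-v$. The cost decreases by at least
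$$\mathbb E_{\mu_v}c_v+h^-\sum_{w\in N(v)}\mathbb E_{\mu_w}[x_vx_w]=\mathbb E_{\mu_v}\big[c_v+h^-x_v(|U|-1)\big]\ge a_D.$$
The equality uses condition 2. The inequality uses (1) and $b_D\ge a_D$. ∎

**Lemma 3.2.** *If $G$ is $D$-bounded, then $g_h(G)=F_h(G)$.*

*Proof.* Take any family and a node $v$. Add $v$ to the set drawn from $\mu_u$, for every $u\in N[v]$. This preserves condition 2, and condition 1 holds because $G$ is $D$-bounded. As above, the cost increases by at most
$$\mathbb E_{\mu_v}\big[(1-x_v)\big(h(|U|)-b_D+|U|h^+\big)\big]\le0.$$
After doing this for every $v$, each $\mu_u$ is concentrated on $N[u]$. That family is therefore optimal, and its cost is $F_h(G)$. ∎

**Theorem 3.1 (Extending Degree Queries).** *For every $h$ and $D$, the function $g_h$ is an exact extension of $F_h$. It is the value of an explicit linear program with $O((n+|E|)D)$ variables and constraints.*

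*Proof.* Exactness follows from Lemmas 2.1, 3.1 and 3.2. For the program, use variables $y_{u,j}$ and $z_{u,w,j}$, where $0\le j\le D$ and $w\in N(u)$. Write $y_u=\sum_jy_{u,j}$ and $z_{uw}=\sum_jz_{u,w,j}$. Minimize
$$\sum_{u,j}h(j)y_{u,j}+b_D\sum_u(1-y_u)$$
over nonnegative variables subject to
$$z_{u,w,j}\le y_{u,j},\quad \sum_wz_{u,w,j}=jy_{u,j},\quad y_u\le1,\quad z_{uw}=z_{wu}\ge y_u+y_w-1.$$

A family gives a solution of the same cost. Take $y_{u,j}$ to be the probability under $\mu_u$ that $u\in U$ and $|U|=j+1$, and $z_{u,w,j}$ the probability that in addition $w\in U$.

Conversely, take a solution. If $y_{u,j}>0$, the vector $(z_{u,w,j}/y_{u,j})_w$ has entries in $[0,1]$ and sum $j$. It is therefore the mean of a distribution on $j$-subsets of $N(u)$. With probability $y_{u,j}$, let $\mu_u$ output $u$ together with such a subset. With probability $1-y_u$, let it omit $u$ and include each neighbor $w$ independently with probability $(y_w-z_{uw})/(1-y_u)$. This is a star family of the same cost. ∎

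## 4 Certificate-based Lipschitz Extensions

Let $\mathcal I(G)$ be the family of sets $U\subseteq V$ for which $G[U]$ is $D$-bounded. For a number $b$, define
$$\phi_G(U)=f(G[U])+b\,|V\setminus U|,\qquad U\in\mathcal I(G).$$
A McShane-type extension minimizes $\phi_G$. We instead take the best lower bound on $\phi_G$ that has a short certificate. This bound need not be close to the minimum. What matters is that certificates can be transferred between neighboring graphs without growing.

### 4.1 The Linear Program

Let $d_u=|N(u)\cap U|$ and $s_{u,j}=x_u\binom{D-d_u}{j}$. These functions are nonnegative on $\mathcal I(G)$, and $s_{u,0}=x_u$.

**Definition 4.1 (Certificates).** Give the factor $s_{u,j}$ degree $j+1$ and the factor $1-x_u$ degree 1. Let $\mathcal C_L(G)$ be the set of nonnegative combinations of products of these factors with total degree at most $L$, viewed as functions on $\mathcal I(G)$. The empty product is allowed. Define
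$$g(G)=\max\{t:\ \phi_G-t\in\mathcal C_L(G)\}.$$

**Lemma 4.1.** *Certificates have the following closure properties.*

1. *Restricting a member of $\mathcal C_L(G)$ to sets that omit $v$ gives a member of $\mathcal C_L(G-v)$.*
2. *If $P\in\mathcal C_L(G-v)$, then $U\mapsto P(U\setminus\{v\})$ is in $\mathcal C_L(G)$.*
3. *If $G$ is $D$-bounded and $P\in\mathcal C_L(G)$, then $U\mapsto P(U\cup\{v\})$ is in $\mathcal C_L(G)$.*

*Proof.* In item 1, each factor becomes 0, 1, or the corresponding factor for $G-v$.

In item 2, only the factors $s_{u,j}$ with $u\in N(v)$ and $j\ge1$ change. By Pascal's rule, such a factor becomes $s_{u,j}+x_vs_{u,j-1}$, and both terms have degree $j+1$.

For item 3, write $D-d_u=(D-\deg u)+\sum_{w\in N(u)}(1-x_w)$. By Vandermonde's identity, $\binom{D-d_u}{j}$ is a nonnegative combination of products of at most $j$ factors $1-x_w$. So $\mathcal C_L(G)$ is generated by products of at most $L$ factors of the form $x_w$ or $1-x_w$. This cone is closed under setting $x_v=1$. ∎

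**Lemma 4.2.** *Suppose $a\le b$ and, for all $G$ and $v$, the functions*
$$x_v\big(\partial_vf(G[U])-a\big)\quad\text{and}\quad x_v\big(b-\partial_vf(G[U])\big),\tag{2}$$
*taken to be zero when $v\notin U$, lie in $\mathcal C_{L-1}(G)$. Then $g$ agrees with $f$ on $D$-bounded graphs and has all increments in $[a,b]$. It is the value of a linear program with $n^{O(L)}$ variables and constraints.*

*Proof.* On sets that omit $v$, we have $\phi_G=\phi_{G-v}+b$. Item 1 gives $g(G)\le g(G-v)+b$. Also,
$$\phi_G(U)-\phi_{G-v}(U\setminus\{v\})-a=x_v\big(\partial_vf(G[U])-a\big)+(1-x_v)(b-a)$$
lies in $\mathcal C_L(G)$. Item 2 gives $g(G)\ge g(G-v)+a$. Since $g$ is zero on the empty graph, it is finite everywhere.

Now let $G$ be $D$-bounded. Then $g(G)\le\phi_G(V)=f(G)$. Apply item 3 to the second function in (2), and multiply by $1-x_v$. This shows that
$$\phi_G(U)-\phi_G(U\cup\{v\})=(1-x_v)\big(b-\partial_vf(G[U\cup\{v\}])\big)$$
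lies in $\mathcal C_L(G)$. Order the nodes as $v_1,\dots,v_n$. By item 3 again, each function
$$\phi_G(U\cup\{v_1,\dots,v_{i-1}\})-\phi_G(U\cup\{v_1,\dots,v_i\})$$
lies in $\mathcal C_L(G)$. Their sum is $\phi_G-f(G)$, so $g(G)\ge f(G)$.

Finally, there are $n^{O(L)}$ generating products $P_i$. Each is a polynomial of degree at most $L$ in the variables $x_u$. So is $\phi_G$, since $\phi_G-g(G)\in\mathcal C_L(G)$. The family $\mathcal I(G)$ is closed under subsets. Hence, by induction on its multilinear coefficients, a polynomial of degree at most $L$ vanishes on $\mathcal I(G)$ if it vanishes on the members of size at most $L$. It thus suffices to maximize $t$ subject to $\lambda_i\ge0$ and $\phi_G(U)-t=\sum_i\lambda_iP_i(U)$ for those members. ∎

### 4.2 Certificates from Estimators

**Definition 4.2 (Probe algorithm).** A *probe algorithm* knows $G$ and $v$ and has access to a hidden set $U\in\mathcal I(G)$ containing $v$. Each $u\in U$ has $D$ slots. They hold its neighbors in $U$ and $D-d_u$ blanks, in uniformly random order, independently for different $u$. A *probe* reads one slot of $v$ or of a node returned by an earlier probe. The algorithm's coins range over a finite set.

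**Lemma 4.3.** *Suppose an algorithm makes at most $Q$ probes and always outputs a nonnegative number, with expectation $P(U)$. Then $x_vP\in\mathcal C_{2Q+1}(G)$.*

*Proof.* Fix the coins, and assume that no probe is repeated. Consider a transcript that can occur for some hidden set. Suppose it probes $i_u$ slots of $u$ and finds $j_u$ blanks there. Its probability, multiplied by $x_v$, is
$$x_v\prod_{w\text{ returned}}x_w\ \prod_{u\text{ probed}}\frac{j_u!\,s_{u,j_u}}{D(D-1)\cdots(D-i_u+1)}.$$
This product has degree at most $2Q+1$. Multiply by the output, sum over transcripts, and average over the coins. ∎

Applying this lemma to the two functions in (2) gives the following.

**Theorem 4.1 (Extensions from Estimators).** *Suppose that for all $G$ and $v$, the increment $\partial_vf(G[U])$ has two unbiased $Q$-probe estimators, one always at least $a$ and one always at most $b$. Then $f$ has an extension with increments in $[a,b]$, given by a linear program with $n^{O(Q+1)}$ variables and constraints. The program uses only $D$, $b$, the input graph, and values of $f$ on its $D$-bounded induced subgraphs with at most $2Q+2$ nodes.*

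**Corollary 4.1 (Extending Local Statistics).** *For fixed $D$ and $\rho$, every $\rho$-local statistic has an exact extension computable in time $n^{O(D^\rho)}$.*

*Proof.* At most $2D^\rho$ probes reveal the ball of radius $\rho$ around $v$ in $G[U]$, and hence the increment itself. Take $a=a_D$ and $b=b_D$, which can be read from the finite table of increments. ∎

## 5 Signed Subgraph Counts for Every Degree Bound

For signed counts we make the number of probes independent of $D$. We sample a graph of nearly bounded degree around $v$, and compare it with a $D$-bounded graph by blowing it up. A *blow-up* replaces each node by an independent set of twins and each edge by a complete bipartite graph.

In this section, constants in $O(\cdot)$ depend only on $k$. Put $\|f\|=\max_H|c(H)|D^{|V(H)|-1}$.

### 5.1 Changing the Degree Scale

**Lemma 5.1.** *If $D\ge k^2$, then $\|f\|=O(\Delta_Df)$.*

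*Proof.* Fix $H$ on $j\le k$ nodes. Let $H(t)$ be its blow-up with class sizes $t=(t_1,\dots,t_j)$. Then
$$f(H(t))=\sum_{m\ne0}c(H(m))\prod_i\binom{t_i}{m_i}$$
is a polynomial in $t$ of degree at most $k$.

Let $\tau=\lfloor D/k^2\rfloor$. On the grid $\{0,\tau,\dots,k\tau\}^j$, the blow-up has at most $D$ nodes, so $|f(H(t))|\le D\Delta_Df$. By Lagrange interpolation, each monomial of degree $i$ has coefficient $O(D\Delta_Df\cdot\tau^{-i})$.

Take one forward difference in each variable, at the origin. The result is $c(H)$. It is also the sum of the coefficients of the monomials containing all $j$ variables. Hence $|c(H)|=O(D^{1-j}\Delta_Df)$. ∎

From now on, scale $f$ so that $\|f\|=1$; the case $f=0$ is trivial. Fix a rational $\gamma\in(0,1/4]$ and an integer $M$ with $(1-\gamma/2)^M\le\gamma$. Put
$$m=k+M,\qquad \ell=\lceil2m/\gamma\rceil,$$
and assume $D\ge\ell^2$. Choose a prime $p\in[D,2D]$ and an integer $\theta\le2\ell$ such that $q=\theta/p$ satisfies
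$$(1-2\gamma)\ell\le qD\le(1-\gamma)\ell.$$
This is possible because $\gamma\ell\ge1$ and $D/p\le1$. For a graph $W$ with root $v$, define
$$X(W)=\sum_{T\ni v}c(W[T])\,q^{1-|T|}.$$
Let $a^*$ and $b^*$ be the minimum and maximum of $X$ over $\ell$-bounded rooted graphs. They can be computed by inspecting a number of graphs that depends only on $k$ and $\gamma$.

**Lemma 5.2.** *We have $a^*\ge a_D-O(\gamma)$ and $b^*\le b_D+O(\gamma)$.*

*Proof.* Blow up an $\ell$-bounded $W$ with all classes of size $t=\lfloor D/\ell\rfloor$. The result is $D$-bounded, so the increment at a copy of $v$ lies in $[a_D,b_D]$.

Among the connected $j$-sets containing this copy, $O(D^{j-2}t)$ contain two twins. Such sets contribute $O(1/\ell)=O(\gamma)$ to the increment. The other sets contribute $\sum_{T\ni v}c(W[T])t^{|T|-1}$. The absolute values of the terms of this sum add up to $O(1)$, and $q^{-1}=(1+O(\gamma))t$. The sum is therefore within $O(\gamma)$ of $X(W)$. ∎

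### 5.2 Sampling with a Bounded Number of Probes

Choosing slots independently could require $D$ probes. We instead use the standard polynomial construction of limited independence [17]. Making the polynomial monic bounds the number of probes on every execution.

---

**Algorithm 1** Sampling around $v$

1. Accept $v$ at depth 0. Mark all other nodes undecided.
2. For each accepted node $u$ of depth less than $m$, in breadth-first order:
   - Draw a fresh uniformly random monic polynomial of degree $m$ over $\mathbb F_p$.
   - Probe the slots $i\in\{0,\dots,D-1\}$ of $u$ at which its value lies in $\{0,\dots,\theta-1\}$.
   - Accept the undecided nodes returned, at depth one more than that of $u$. Reject all other undecided neighbors of $u$ in $G$.
3. Return the subgraph $W$ induced on the accepted nodes.

---

**Lemma 5.3.** *Algorithm 1 makes at most $(2\ell m)^{m+1}$ probes. For every connected $T\subseteq U$ with $v\in T$ and $|T|\le m$, we have $\Pr[T\subseteq V(W)]=q^{|T|-1}$.*

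*Proof.* The polynomial takes each value at most $m$ times. So each processed node uses at most $2\ell m$ probes, which gives the first claim.

Condition on the order of the slots. Track the quantity that is 0 if some node of $T$ has been rejected, and otherwise is $q^i$, where $i$ nodes of $T$ are undecided. Any $m$ slots of a node are probed independently, each with probability $q$. This quantity is therefore a martingale, and it starts at $q^{|T|-1}$.

Suppose no node of $T$ is ever rejected. By induction and the breadth-first order, a node at distance $j$ from $v$ in $G[T]$ is accepted at depth at most $j$. So the final value of the martingale is the indicator of $T\subseteq V(W)$. ∎

It follows that $\mathbb EX(W)=\partial_vf(G[U])$. However, $W$ may fail to be $\ell$-bounded, and then $X(W)$ may leave $[a^*,b^*]$. We correct this without adding bias.

**Lemma 5.4.** *Let $\xi=k\cdot k!\,\gamma$. The increment has two unbiased estimators, one always at least $a^*-\xi$ and one always at most $b^*+\xi$. Their number of probes is bounded in terms of $k$ and $\gamma$.*

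*Proof.* A *triple* $(T,u,A)$ consists of a connected set $T\ni v$ of size at most $k$, a node $u\in T$, and a set $A$ of $M$ neighbors of $u$ outside $T$. Define
$$Y=\binom{\ell-k}{M}^{-1}\sum_{(T,u,A)\text{ in }W}(qD)^{1-|T|}.$$

Call a node *heavy* if its degree in $W$ exceeds $\ell$. Let $W'$ be $W$ with its heavy nodes deleted, or the single node $v$ if $v$ is heavy. Then $W'$ is $\ell$-bounded. Each nonzero term of $X(W)-X(W')$ comes from a set $T$ containing a heavy node, and has absolute value at most $(qD)^{1-|T|}$. Such a set occurs in at least $\binom{\ell-k}{M}$ triples. Therefore
$$a^*-Y\le X(W)\le b^*+Y.\tag{3}$$
By Lemma 5.3 applied to $T\cup A$,
$$\mathbb EY=\sum_{(T,u,A)\text{ in }G[U]}\binom{\ell-k}{M}^{-1}q^MD^{1-|T|}.\tag{4}$$

We now build a second unbiased estimator $Y'$ of (4), with values in $[0,\xi]$. For each $j\le k$, run the following trial. Start with $T=\{v\}$. Repeat $j-1$ times: probe a random slot of a random node of $T$, and add the answer to $T$. Then choose a random $u\in T$ and probe a random set of $M$ of its slots to obtain $A$. The trial fails if a probe returns a blank or a node already in $T$.

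Each triple in $G[U]$ with $|T|=j$ is obtained with probability
$$\nu(T)\Big/\Big(j!\,D^{j-1}\tbinom DM\Big),$$
where $\nu(T)\ge1$ counts the ways of growing $T$ and depends only on $G[T]$ and $v$. On success, the trial outputs the triple's summand in (4) divided by this probability. On failure it outputs 0. The output is at most
$$k!\,\frac{q^M\binom DM}{\binom{\ell-k}{M}}\le k!\Big(\frac{qD}{\ell-m}\Big)^M\le k!\,(1-\gamma/2)^M\le k!\,\gamma.$$

Let $Y'$ be the sum of the $k$ outputs. By (3), the estimators $X(W)+Y-Y'$ and $X(W)-Y+Y'$ have the required properties. ∎

**Theorem 5.1 (Extending Signed Counts).** *Fix $k$ and $\eta>0$. There is a deterministic polynomial-time algorithm which, given the weights of a signed $k$-count $f$, a bound $D$ and a graph $G$, evaluates at $G$ an extension of $f$ with stretch $1+\eta$.*

*Proof.* If $D<\ell^2$, use Corollary 4.1 with $\rho=k-1$. Otherwise, apply Theorem 4.1 to the estimators of Lemma 5.4, with $a=a^*-\xi$ and $b=b^*+\xi$. (When $D\ge n$, the value is simply $f(G)$.) By Lemmas 2.1, 5.2 and 5.1,
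$$\Delta g\le\Delta_Df+O(\gamma)\|f\|\le(1+O(\gamma))\Delta_Df.$$
Choose $\gamma$ small enough in terms of $k$ and $\eta$. ∎

## 6 A Signed Count Whose Exact Extensions Are Hard

Fix disjoint languages $L_1,L_2\in\mathrm{NP}$, and let $D$ be even. We construct a signed count and, for each string, a graph with one node of degree above $D$. A witness for $L_1$ shows how to repair this node in a way that forces every exact extension to be large. A witness for $L_2$ gives a repair that forces it to be small. The main task is to bound the increments on *all* $D$-bounded graphs, including those that encode nothing.

### 6.1 Nodes with Extreme Increments

Let $F=Df_{K_3}-3f_{K_4}$. Call a node *thin* if it lies in no triangle. Call it *full* if its neighborhood induces a triangle-free $D/2$-regular graph on $D$ nodes. Neither kind of node lies in a 4-clique. The next lemma uses a standard count in the style of Goodman [18].

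**Lemma 6.1.** *In a $D$-bounded graph, $\partial_vF$ is an integer in $[0,D^3/4]$. It equals $0$ exactly when $v$ is thin, and $D^3/4$ exactly when $v$ is full.*

*Proof.* In the graph induced on $N(v)$, let $\delta_u$ be the degree of $u$, and let $t_{uw}$ be the number of triangles on the edge $uw$. Then $\partial_vF=\sum_{uw}(D-t_{uw})$, and every summand is positive. Since $t_{uw}\ge\delta_u+\delta_w-D$,
$$\partial_vF\le\sum_u\delta_u(D-\delta_u)\le D^3/4.$$
Equality holds exactly when $|N(v)|=D$, all $\delta_u=D/2$, and all $t_{uw}=0$. ∎

We will add to a large multiple of $F$ a signed count $\Phi$ whose increments are nonnegative at thin nodes and nonpositive at full nodes.

### 6.2 Encoding Instances

We use two known results.

- **Hardness of independent set [19, 20].** Every NP language has a polynomial-time reduction to pairs $(H,r)$, with $H$ nonempty and $r$ in unary, such that $H$ has independence number at least $r$ on yes-instances and at most $r/10$ on no-instances.
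- **Fagin's theorem [21].** Every isomorphism-closed NP class of nonempty finite relational structures is defined by a sentence $\exists\bar R\,\forall\bar x\,\exists\bar y\,\psi$. Here $\bar R$ is a list of relation symbols and $\psi$ is quantifier-free.

Apply the first result to a string $w$ for both languages, obtaining graphs $H_1,H_2$ on disjoint node sets $Z_1,Z_2$. By taking disjoint copies, we give them the same threshold $r\ge20$. By adding nodes adjacent to all of $H_1$, we ensure that $Z=Z_1\cup Z_2$ has size at least $\max\{r,|w|\}$.

Regard the result as a structure on $Z$, consisting of the partition, an edge relation $R_1$, and a unary relation $R_0$ of size $r$. Call a structure *valid* if it is isomorphic to one obtained in this way. Validity is in NP. Because the languages are disjoint,
$$\text{in a valid structure, }H_1\text{ or }H_2\text{ has independence number at most }r/10.\tag{5}$$
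Fix a Fagin sentence for validity. Add one relation symbol $S(\bar x,\bar y)$, which will select a witness $\bar y$ for each $\bar x$.

We use a fixed list of node *classes*: padding, apex, element, and classes $C_{R,0},\dots,C_{R,t}$ for each relation symbol $R$ of arity $t$ among $R_0,R_1,\bar R,S$. Number the classes $3,\dots,J$, with padding numbered 3.

Now consider any graph, and a clique $K$ of size $J+4$ in it. A node outside $K$ belongs to class $j$ if it has exactly $j$ neighbors in $K$. The *core* consists of $K$ and all the classes. Every core node lies in a 4-clique. A *root* is a pair $(K,o)$ with $o$ in the apex class.

At a root, let $Z$ be the element class, $Z_2=Z\cap N(o)$, and $Z_1=Z\setminus Z_2$. For $\bar z\in Z^t$, let $\#R(\bar z)$ count the tuples $(u_0,\dots,u_t)$ such that $u_i\in C_{R,i}$ for all $i$, and $u_i$ is adjacent to $u_0$ and $z_i$ for all $i\ge1$. Put $r=\sum_z\#R_0(z)$, and let $\kappa$ be the number of core neighbors of $o$.

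Write $\psi$ as an integer polynomial in its atoms, with $\#R$ in place of $R$. Define
$$I_0=\sum_{R,\bar z}\big(\#R(\bar z)^2-\#R(\bar z)\big)^2+\sum_{\bar x}\Big(1-\sum_{\bar y}\#S(\bar x,\bar y)\,\psi(\bar x,\bar y)\Big)^2+(\kappa+|Z|-r-D)^2,$$
where all variables range over $Z$. If $I_0=0$ and $Z\neq\emptyset$, the root encodes a valid structure and $D-\kappa=|Z|-r$.

### 6.3 The Statistic

An *incidence* at a root is a pair $(u,z)$ in which $z\in Z$ and $u$ is a non-core node adjacent to both $o$ and $z$. It has *type* $i$ if $z\in Z_i$. We count two kinds of irregularity:

- $I_1$ is the number of pairs of distinct type-1 incidences that share a node.
- $I_2$ is the corresponding number for type 2, plus the number of triples $(u,z,y)$ in which $(u,z)$ is a type-1 incidence and $y$ is adjacent to both $u$ and $o$.

Put $I=I_0+I_1+I_2$. Let $m_z$ be one minus the number of incidences containing $z$, and set
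$$\sigma=\sum_{z\in Z_1}m_z-\sum_{z\in Z_2}m_z,\qquad e_i=\sum_{z,z'\in Z_i}\#R_1(z,z')\,m_zm_{z'}.$$
Define
$$\Psi=3r^2\sigma-2\sigma^3-3r^2e_1(|Z|+\sigma)+3r^2e_2(|Z|-\sigma).$$

At roots of $D$-bounded graphs, $|\Psi|$, $|\sigma I|$, $I_1$ and $I_2$ are bounded by a fixed polynomial in $D$. Let $\Lambda\ge2$ be a fixed power of $D$ that is at least four times this bound. Finally, set
$$\Phi=\sum_{\text{roots}}\big(\Psi-\Lambda\sigma I+\Lambda^2I_1-\Lambda^3I_2\big).\tag{6}$$

Expanding the products writes $\Phi$ as a sum over node tuples of bounded length. Each term depends only on $D$ and on the equalities and adjacencies in its tuple. Each contributing tuple spans a connected subgraph, since it contains the root and each of its nodes is adjacent to $o$ or to a node of $K$. Thus $\Phi$ is a signed $k$-count for a constant $k$, and its weights are integer polynomials in $D$.

**Lemma 6.2.** *In a $D$-bounded graph, $\partial_v\Phi\ge0$ if $v$ is thin, and $\partial_v\Phi\le0$ if $v$ is full.*

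*Proof.* Since $v$ lies in no 4-clique, inserting it changes no root, core or value of $I_0$. It cannot decrease $I_1$ or $I_2$. Fix a root. Each of $\Psi$, $\sigma I$, $I_1$ and $I_2$ changes by at most $\Lambda/2$.

*Suppose $v$ is thin.* It lies in no type-2 incidence and in no triple counted by $I_2$, because either would put it in a triangle. So $I_2$ is unchanged. If $v$ forms no incidence, nothing changes. Otherwise $\sigma$ decreases, and there are three cases.

If $I_1$ increases, the summand in (6) increases by at least $\Lambda^2-\Lambda^2/2-\Lambda/2\ge0$.

If $I_1$ is unchanged and $I\ge1$, the summand increases by at least $\Lambda-\Lambda/2$.

In the remaining case, $I=0$ before and after the insertion. The structure is valid, and every node lies in at most one incidence. (A node with incidences of both types would give a triple counted by $I_2$.) Hence $m_z\in\{0,1\}$; call $z$ *missing* if $m_z=1$. The apex has at most $D-\kappa=|Z|-r$ non-core neighbors. So at least $r$ elements are missing after the insertion.

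Use primes for values after the insertion. Then $\sigma'=\sigma-1$, $e_1'\le e_1$ and $e_2'=e_2$. Let $\chi(s)=3r^2s-2s^3$. Since $|Z|+\sigma\ge0$,
$$\Psi'-\Psi\ge\chi(\sigma-1)-\chi(\sigma)+3r^2(e_1'+e_2').$$
The derivative of $\chi$ is $3r^2-6s^2\le3r^2$. So the right side is nonnegative if $e_1'+e_2'\ge1$.

If $e_1'=e_2'=0$, the missing elements form independent sets in $H_1$ and $H_2$. By (5), one of these has size at most $r/10$, so the other has size at least $0.9r$. Hence $|\sigma'|\ge0.8r$. On $[\sigma-1,\sigma]$ we then have $|s|\ge0.75r>r/\sqrt2$, so $\chi$ is decreasing there. Again $\Psi'\ge\Psi$.

*Suppose $v$ is full.* If $I_2$ increases, the summand changes by at most $-\Lambda^3+(\Lambda^3+\Lambda^2+\Lambda)/2\le0$.

Assume that $I_2$ is unchanged. Then $v$ forms no type-1 incidence, because every edge at a full node lies in a triangle. So $I_1$ and $I$ are unchanged. If $v$ forms no incidence, nothing changes. Otherwise $\sigma$ increases by one. If $I\ge1$, the summand decreases by at least $\Lambda/2$. If $I=0$, the argument for thin nodes applies with the indices 1 and 2 exchanged, which negates $\sigma$ and $\Psi$. ∎

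Let $\Gamma$ be a fixed power of $D$ that bounds $|\partial_v\Phi|$ on $D$-bounded graphs. Our statistic and its sensitivity bound are
$$f_D=\Gamma F+\Phi,\qquad b=\Gamma D^3/4.$$

**Lemma 6.3.** *We have $\Delta_Df_D\le b$.*

*Proof.* At thin and full nodes, the increment lies in $[0,b]$ by Lemmas 6.1 and 6.2 and the bound $|\partial_v\Phi|\le\Gamma\le b$. At every other node, $\Gamma\partial_vF\in[\Gamma,b-\Gamma]$, so the increment again lies in $[0,b]$. Apply Lemma 2.1. ∎

### 6.4 The Reduction

**Theorem 6.1 (Hardness of Exact Extension).** *For any disjoint $L_1,L_2\in\mathrm{NP}$, there are constants $k,C$ and signed $k$-counts $f_D$, whose weights are fixed integer polynomials in $D$, with the following property. Suppose an algorithm computes $g_D(G)$ in time polynomial in $n$ and $D$, where for every even $D$ the function $g_D$ extends $f_D$ with stretch $1+D^{-C}$. Then some language in $\mathrm P$ contains $L_1$ and is disjoint from $L_2$.*

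*In particular, if $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$, there is such a family $f_D$ for which no such algorithm exists.*

*Proof.* Choose $C$ with $b\le D^C$. Then $\Delta g_D\le b+1$.

Given $w$, we first compute its valid structure together with satisfying relations $\bar R,S$. This takes polynomial time. Indeed, $w$ gives a witness of validity, and the relations in Fagin's construction are computed from an ordering of $Z$ and an accepting computation of the verifier.

Build a graph $G$ as follows.

1. Create a clique $K$ of size $J+4$, an apex $o$, and the elements $Z$. For each tuple in each relation, create new nodes $u_0,\dots,u_t$ with the adjacencies of Section 6.2. Join each node of class $j$ to $j$ nodes of $K$, and join $o$ to $Z_2$. Let $n_0$ be the number of nodes so far, and set $D=10n_0$.
2. For each $z\in Z$, add a node $v_z$ adjacent to $o$ and $z$.
3. Add padding nodes adjacent to $o$ until $\deg o=D+r$. Their number is between $D/2$ and $D$. Split them into two nearly equal groups, and join the groups to two disjoint triples in $K$.
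4. Let $B_1$ consist of $D/2-1$ new nodes, and let $B_2$ consist of $D/2-1$ of the padding nodes. Join $B_1$ completely to $B_2\cup Z_2$. For each $z\in Z_2$, join $v_z$ to $B_1\cup B_2$.
5. Add a separate component $K_{D/2,D/2}$.

The nodes $v_z$ have degree at most $D$, and every other node except $o$ has degree at most $D/2+3n_0$. So only $o$ violates the degree bound.

The graph $G-K$ is 3-colorable. On its main part, one color class is $\{o\}\cup B_1$ together with all nodes $u_i$ for $i\ge1$. A second is $Z$ together with the padding and all nodes $u_0$. The third consists of the nodes $v_z$. A clique not contained in $K$ therefore has at most $J+3$ nodes. Hence $(K,o)$ is the only root. Its incidences are the pairs $(v_z,z)$, and it has $I=0$, even after any of the nodes $v_z$ are deleted.

For $z\in Z_1$, the node $v_z$ is thin. For $z\in Z_2$ it is full, because its neighborhood is complete bipartite with sides $\{o\}\cup B_1$ and $\{z\}\cup B_2$. Let $\beta=\Gamma F(G)$, which is computable in polynomial time.

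*Suppose $w\in L_1$.* Take an independent set $A$ of size $r$ in $H_1$. Rewire each $v_z$ with $z\in A$ so that its neighborhood is the separate component. The resulting graph $G'$ is $D$-bounded, and the $r$ rewired nodes have changed from thin to full. At the unique root, $\sigma=r$ and $e_1=e_2=0$. So $f_D(G')=\beta+rb+r^3$, and
$$g_D(G)\ge f_D(G')-r(b+1)=\beta+r^3-r>\beta.$$

*Suppose $w\in L_2$.* Take an independent set $A$ of size $r$ in $H_2$, and isolate each $v_z$ with $z\in A$. These nodes were full and pairwise nonadjacent. The resulting graph $G'$ is $D$-bounded, with $\sigma=-r$ and $e_1=e_2=0$. So $f_D(G')=\beta-rb-r^3$, and
$$g_D(G)\le f_D(G')+r(b+1)=\beta-r^3+r<\beta.$$

Comparing $g_D(G)$ with $\beta$ separates the languages. For the last claim, take $L_1\in(\mathrm{NP}\cap\mathrm{coNP})\setminus\mathrm P$, and let $L_2$ be its complement. ∎

The reduction compares only graphs on the same node set, so it also applies when $n$ is public. Taking $L_1$ to be the decision version of factoring gives the consequence stated in the introduction. The constant $k$ is large, and we do not know the smallest pattern size for which exact extension is hard.

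## A Comparison to Recent Work

- **Degree queries.** The stable degree summaries of [4, 6] can be post-processed to answer any degree query. The resulting bounds use the largest absolute slope of $h$. They are tight for some queries and lose a constant factor for others. Theorem 3.1 is exact for every query, but it solves a separate program for each.
- **Signed counts.** Extending each term by the methods of [1, 5] adds the sensitivities of the terms. For fixed $k$ this loses a constant factor. Theorem 5.1 reduces that factor to $1+\eta$, and Theorem 6.1 shows that, in general, reducing it to 1 would imply $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$.
- **General projections.** The projection of [8] runs in nearly linear time and works with any algorithm that is private on bounded-degree graphs. It requires approximate privacy, spends part of the privacy budget, and raises the degree bound. Our extensions are slower and handle one real-valued statistic at a time. They give pure privacy and, in Theorem 3.1 and Corollary 4.1, exactly the Laplace noise that would be used if the degree bound were promised.
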